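# The Size of Teachers Determines the Scaling Law: A Converse for Overparameterized Gibbs Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dziugaite and Roy (2025) measure the complexity of data by the size $\mathcal C(\varepsilon)$ of the smallest "teacher" network with excess risk $\varepsilon$. They show that small teachers give Gibbs posteriors fast scaling laws. We prove a converse. Consider a fully connected student of fixed depth, with clipped ReLU units and a standard Gaussian prior. Any posterior at KL divergence $k$ from the prior can be replaced by a quantized, fully connected teacher of bounded depth and size $k^{1+\eta}$, for any fixed $\eta>0$, provided the student is at least that wide. These bounds hide only polynomial factors in the input dimension, and they need no margin, injected noise, or condition on the data distribution. As a consequence, if the Bayes error is zero and $\mathcal C(\varepsilon)\approx\varepsilon^{-p}$, then the learning curve at width $n^{p/(p+1)}$ has exponent exactly $1/(p+1)$, and no wider student does better.

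## 1 INTRODUCTION

A measure of data complexity should explain why learning is as fast as it is, and also why it is no faster. Dziugaite and Roy (2025) proposed such a measure and established the first half. If teachers with $\varepsilon^{-p}$ parameters reach excess risk $\varepsilon$, then a Gibbs posterior over a larger student learns at rate $n^{-1/(p+1)}$, or $n^{-1/(p+2)}$ when the labels are noisy. An observed scaling law therefore bounds $p$ from below.

The second half is less obvious. A wide student contains a large number of random weights, and it pays no KL divergence for using them. A teacher pays for every weight, including the zeros in its fully connected layers. A student might therefore learn, from few samples, a function that has no small teacher. Minimax lower bounds cannot rule this out, since they concern the worst distribution in a class.

In this work, we rule it out for overparameterized students, on every distribution. We convert an arbitrary posterior into a fully connected teacher whose size is nearly linear in the KL divergence. Both features of this conversion are needed. Near-linearity preserves the exponent of a power law. Full connectivity returns a teacher of the kind that the forward bound accepts, so the two directions meet.

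**Prior Work** Buzaglo et al. (2024) showed that random interpolating networks generalize when a narrow teacher exists. Dziugaite and Roy (2025) extended this to Gibbs posteriors and agnostic data, and Madhow and Wang (2026) treat continuous weights. All of these results go from a teacher to a risk bound.

The closest converse is due to Vaintrob and Hänni (2026). For Bayesian networks in the mean-field scaling, they show that polynomial sample complexity is equivalent to the existence of a polynomial-width teacher. Their polynomials have degree growing with depth, so they do not identify a scaling exponent. We work in the standard scaling at finite width and obtain degree $1+\eta$. Appendix A discusses other related work and credits the techniques we borrow.

### 1.1 Contributions

- In Section 3, we adapt the known lower bound on the prior mass of a teacher to a Gaussian prior without gates.
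- In Section 4, we state our main result, which turns any posterior into a teacher of nearly linear size.
- In Section 5, we combine the two into a two-sided oracle inequality.
- In Section 6, we deduce that the data complexity determines the scaling exponent.

## 2 PRELIMINARIES

Inputs lie in $X=\{\pm1\}^d$, labels lie in $\{\pm1\}$, and $\ell$ is the zero–one loss. The data distribution $D$ is arbitrary. Excess risk is measured relative to the Bayes error $r^*$.

**Definition 2.1.** Let $\sigma(t)=\min\{\max\{t,0\},1\}$. The *student* of depth $L\ge2$ and width $N$ has weights $\theta=(W^1,\dots,W^L)$ and computes
$$h^0=(1,x/\sqrt d),\qquad z^l=W^lh^{l-1},\qquad h^l=(1,\sigma(z^l)/\sqrt N).$$
Here $z^l\in\mathbb R^N$ for $l<L$, and $z^L\in\mathbb R$. Its prediction is $f_\theta(x)=\operatorname{sign}z^L$, and its excess risk is $e(\theta)$. Under the prior $\pi$, all weights are independent standard Gaussians.

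Note that $1\le|h^l|^2\le2$. We take $\operatorname{sign}0=-1$.

**Definition 2.2.** A *teacher* is the sign of a fully connected ReLU network with widths $d_0=d,d_1,\dots,d_T=1$ and integer weights and biases in $[-Q,Q]$. Its depth is $T$ and its *size* is
$$\lceil\log_2(2Q+1)\rceil\sum_{l=1}^T d_l(d_{l-1}+1).$$
The data complexity $\mathcal C_T(\varepsilon)$ is the least size of a teacher of depth at most $T$ with excess risk at most $\varepsilon$.

As in the bounds of Dziugaite and Roy, size is the dense parameter count times the number of bits per parameter.

Fix $\lambda\in(0,1]$. Given i.i.d. examples $Z_1,Z_2,\dots$ from $D$, the Gibbs posterior $\rho_t$ has density proportional to $\exp(-\lambda\sum_{i\le t}\ell(f_\theta,Z_i))$ with respect to $\pi$. Writing measures as linear functionals, we summarize the learning curve by
$$\bar e_n=\frac1n\sum_{t=0}^{n-1}\mathbb E\,\rho_t(e).$$
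This averaging preserves power laws with exponent below one.

## 3 FROM TEACHERS TO PRIOR MASS

The forward direction follows Buzaglo et al. (2024): embed the teacher and switch off the remaining neurons. We use negative biases in place of gates. (The proof is in Appendix B.)

**Theorem 3.1.** *Let $f$ be a teacher of size $s$, depth at most $L$, and hidden widths at most $N$. Then*
$$-\log\pi\{\theta:f_\theta=f\}=O_L\big(s\log(N+d)+Nd\big).$$

## 4 FROM POSTERIORS TO TEACHERS

**Theorem 4.1.** *For every $L\ge2$ and $\eta>0$ there are constants $c$ and $T$ with the following property. Let $\rho$ be any distribution on student weights with $\mathrm{KL}(\rho\|\pi)\le k$, where $k\ge2$, and put*
$$s=c\,d^{\,c}\,k^{1+\eta}.$$
*If $N\ge s$, there is a teacher $f$ of depth at most $T$ and size at most $s$ such that, for all $x\in X$ and $y\in\{\pm1\}$,*
$$\rho\{\theta:f_\theta(x)=y\}\ge0.99\quad\Longrightarrow\quad f(x)=y.$$

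The size of the teacher does not depend on $N$. The theorem covers random interpolators, for which $k$ is the negative log probability of interpolation. It also covers the prior conditioned on $f_\theta=f$, so every function of prior mass $e^{-k}$ has a teacher of size $s$.

The proof is in Appendix C. Its first step replaces the rows of each weight matrix by a single distribution with bounded KL divergence from the Gaussian. Sampling $k$ neurons per layer from this distribution would cost $k^2$ weights, which is too many.

We therefore approximate the input to each layer at a geometric sequence of accuracies. Gaussian integration by parts shows that the correction at accuracy $b$ has squared size about $1/b$, even though the weight vectors are long. That correction needs only about $k/b$ neurons, each reading about $b$ features. Every correction is thus a dense block with about $k$ weights, and the blocks can be run one after another.

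**Corollary 4.2.** *In the setting of Theorem 4.1, $\mathcal C_T(100\,\rho(e))\le s$ for every $D$.*

*Proof.* Wherever $f$ differs from the Bayes classifier, a draw from $\rho$ differs from it with probability above $0.01$. Integrate against $|2D(y=1\mid x)-1|$. ∎

## 5 A TWO-SIDED ORACLE INEQUALITY

**Theorem 5.1.** *Let $\beta=\lambda n$. Let $\Delta=0$ if $r^*=0$, and $\Delta=\lambda$ otherwise.*

*(i) For every $\varepsilon$ with $\mathcal C_L(\varepsilon)\le N$,*
$$\bar e_n\le2\varepsilon+\Delta+O_L\!\left(\frac{\mathcal C_L(\varepsilon)\log(N+d)+Nd}{\beta}\right).$$

*(ii) Let $\eta,c,T$ be as in Theorem 4.1, and let $k\ge2+\beta(\bar e_n+\Delta)$. If $N\ge cd^ck^{1+\eta}$, then*
$$\mathcal C_T\big(200(\bar e_n+\Delta)\big)\le c\,d^{\,c}k^{1+\eta}.$$

*Proof.* Let $\tilde\ell_\theta$ be the loss of $f_\theta$ minus that of the Bayes classifier, and let $\mathcal Z=\pi\big(\exp(-\lambda\sum_{i\le n}\tilde\ell_\theta(Z_i))\big)$. We use the standard telescoping identity
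$$-\log\mathcal Z=\sum_{t<n}-\log\rho_t\big(\exp(-\lambda\tilde\ell_\theta(Z_{t+1}))\big).$$

(i) By Hoeffding's lemma, each summand is at least $\lambda\rho_t(\tilde\ell)-\lambda^2/8$. If $r^*=0$, then $\tilde\ell\in\{0,1\}$, and each summand is also at least $\lambda\rho_t(\tilde\ell)/2$. For a teacher $f$ with excess risk at most $\varepsilon$,
$$\mathbb E[-\log\mathcal Z]\le\beta\varepsilon-\log\pi\{f_\theta=f\}.$$
Now apply Theorem 3.1.

(ii) Two applications of Jensen's inequality give $\beta\bar e_n\ge\mathbb E[-\log\mathcal Z]\ge-\log\mathbb E\mathcal Z$. For fixed $\theta$,
$$\mathbb E\exp(-\lambda\tilde\ell_\theta)\le\exp(-\lambda e(\theta)/2+\lambda\Delta),$$
directly if $r^*=0$ and by Hoeffding's lemma otherwise. Let $\rho$ have density proportional to $\exp(-\beta e/2)$ with respect to $\pi$. Then
$$\mathrm{KL}(\rho\|\pi)+\tfrac\beta2\rho(e)=-\log\pi\big(\exp(-\beta e/2)\big)\le\beta(\bar e_n+\Delta).$$
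Now apply Corollary 4.2. ∎

## 6 NEURAL SCALING LAWS

A power law cannot continue forever on a fixed finite domain, so we consider a sequence of distributions with $d=n^{o(1)}$. We say that it has *complexity exponent $p>0$, attained at depth $L$*, if for every fixed $T\ge L$,
$$\mathcal C_T(\varepsilon)=\varepsilon^{-p}\,n^{o(1)}\qquad\text{uniformly over }\varepsilon\in[1/n,1].$$

**Theorem 6.1.** *Consider any sequence with complexity exponent $p$, attained at depth $L$.*

*(i) Suppose $r^*=0$ and take $\lambda=1$. The student of depth $L$ and width $\lceil n^{p/(p+1)}\rceil$ satisfies*
$$\bar e_n=n^{-1/(p+1)+o(1)}.$$
*Every student of fixed depth and at least this width satisfies $\bar e_n\ge n^{-1/(p+1)-o(1)}$.*

*(ii) For general $r^*$, the student of depth $L$ and width $\lceil n^{p/(p+2)}\rceil$, with $\lambda=n^{-1/(p+2)}$, satisfies $\bar e_n+\lambda\le n^{-1/(p+2)+o(1)}$. Every student of fixed depth and at least this width satisfies $\bar e_n+\lambda\ge n^{-1/(p+2)-o(1)}$, for every choice of $\lambda$.*

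*Proof.* For the upper bounds, apply Theorem 5.1(i) with $\varepsilon=N^{-1/p}n^{o(1)}$, chosen so that $\mathcal C_L(\varepsilon)\le N$.

For the lower bound in (i), suppose that $\bar e_n\le n^{-\alpha}$ infinitely often, where $1/(p+1)<\alpha<1$. Take $k=2+n^{1-\alpha}$, and take $\eta$ so small that $(1-\alpha)(1+\eta)<p/(p+1)$. Theorem 5.1(ii) applies for large $n$ and gives $\alpha p\le(1-\alpha)(1+\eta)$. This contradicts $\alpha p>p/(p+1)$.

For (ii), suppose that $\bar e_n+\lambda\le n^{-\alpha}$ infinitely often, where $1/(p+2)<\alpha<1/2$. Argue in the same way with $k=2+n^{1-2\alpha}$, using $1-2\alpha<p/(p+2)<\alpha p$. ∎

Dziugaite and Roy read a rate of $n^{-0.1}$, with zero Bayes error, as evidence that $p\ge9$. In our model, the same rate at any width polynomially larger than $n^{0.9}$ implies $p\le9$. This range includes all students whose parameter count grows faster than $n^2$, for which their bounds are vacuous.

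## 7 DISCUSSION AND LIMITATIONS

For sufficiently wide students, small teachers are necessary for fast learning. Additional random weights cannot improve the exponent beyond what teacher size allows.

The converse requires the width to exceed the KL divergence. It therefore does not cover slow rates when the parameter count is proportional to $n$, and we leave that regime open. With label noise, our lower bound concerns $\bar e_n+\lambda$, so it does not exclude faster learning at lower temperatures when the noise is benign.

The teacher we construct is deeper than the student, and its size carries a polynomial factor in $d$. We use a bounded activation and a Gaussian prior, whereas Dziugaite and Roy use a gated architecture with a quantized prior. Finally, the results concern posterior sampling. Applying them to SGD requires a modeling assumption.

## References

F. Bach (2017). "On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions". *JMLR* 18.

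G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, and D. Soudry (2024). "How Uniform Random Weights Induce Non-uniform Bias". *ICML*. arXiv:2402.06323.

A. Daniely (2020). "Neural Networks Learning and Memorization with (almost) no Over-Parameterization". *NeurIPS*.

A. Daniely and E. Granot (2019). "Generalization Bounds for Neural Networks via Approximate Description Length". arXiv:1910.05697.

R. G. Douglas (1966). "On Majorization, Factorization, and Range Inclusion of Operators on Hilbert Space". *Proc. AMS* 17.

G. K. Dziugaite and D. M. Roy (2025). "The Size of Teachers as a Measure of Data Complexity: PAC-Bayes Excess Risk Bounds and Scaling Laws". *AISTATS*.

M. B. Giles (2015). "Multilevel Monte Carlo Methods". *Acta Numerica* 24.

M. Goldmann, J. Håstad, and A. Razborov (1992). "Majority Gates vs. General Weighted Threshold Gates". *Computational Complexity* 2.

S. Madhow and Y.-X. Wang (2026). "'Deep Lifts': Neural Networks Can Generalize Even with the Dumbest Optimizer". arXiv:2610.23009.

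T. Musat (2026). "Minimum Neural Weight Norm = Kolmogorov Complexity". arXiv:2605.10878.

Q. Nguyen and M. Mondelli (2020). "Global Convergence of Deep Networks with One Wide Layer Followed by Pyramidal Topology". *NeurIPS*.

N. Rubin, O. Davidovich, and Z. Ringel (2025). "Mitigating the Curse of Detail". arXiv:2512.04165.

M. Talagrand (1996). "Transportation Cost for Gaussian and Other Product Measures". *GAFA* 6.

J. A. Tropp (2011). "Freedman's Inequality for Matrix Martingales". *Electron. Commun. Probab.* 16.

D. Vaintrob and K. Hänni (2026). "Width-Robust Learnability in Mean-Field Bayesian Neural Networks". arXiv:2607.05735.

G. Valle-Pérez, C. Q. Camargo, and A. A. Louis (2019). "Deep Learning Generalizes Because the Parameter-Function Map Is Biased Towards Simple Functions". *ICLR*.

## A RELATED WORK

**Simplicity bias and description length.** Valle-Pérez et al. (2019) argued that functions with large prior mass are simple. Theorem 4.1 proves a version of this claim, with teacher size as the measure of simplicity. Daniely and Granot (2019) describe networks with few bits, but their decoder has free access to reference matrices. Musat (2026) relates weight norm to program length for looped networks. Rubin et al. (2025) bound sample size from below by a large-deviation cost under the prior, which they estimate heuristically for deep networks.

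**Techniques.** Vaintrob and Hänni (2026) also treat the small eigendirections of a layer as noise. Telescoping over accuracies is the idea of multilevel Monte Carlo (Giles, 2015). Daniely (2020) used gated linear features to save neurons in two-layer networks, and our sampling step is in the style of Bach (2017). The eigenvalue estimate in Lemma C.1 follows a standard Hermite argument (Nguyen and Mondelli, 2020). The final majority vote is also standard (Goldmann et al., 1992).

## B PROOF OF THEOREM 3.1

Pad the teacher to depth $L$ with layers of width one, and subtract $1/2$ from its integer output. It now has margin $1/2$ everywhere.

Let $M=2Q(N+d+1)$. Assign a student neuron to each teacher neuron, and let it carry the teacher's value multiplied by $M^{-2l}$ in layer $l$. These values lie in $[-1,1]$, where $\sigma$ agrees with ReLU. The required student weights also lie in $[-1,1]$. If all unassigned neurons output zero, perturbing each required weight by $M^{-O(L)}$ preserves every prediction. Each weight falls in its interval with probability $M^{-O(L)}$.

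An unassigned neuron outputs zero on all of $X$ if its bias is below $-3\sqrt d$ and the rest of its preactivation never exceeds $3\sqrt d$. Given the earlier layers, the second event has probability at least $1-2^de^{-9d/2}\ge1/2$. The first is independent of it and has probability $e^{-O(d)}$. Multiplying these probabilities, layer by layer, proves the theorem. ∎

## C PROOF OF THEOREM 4.1

### C.1 Conventions and tools

Let $C=C(L,\eta)$ be a large constant, and set
$$R=\lceil Cd^2k^\eta\rceil,\qquad\tau=R^{-3},\qquad K=kR^{15+(L+23)L}.$$
We may take $k$ to be an integer. Assuming $N\ge KR^8$, we construct a teacher of size $kR^{O(1)}$. Exponents of $R$ written $O(1)$ depend only on $L$, so decreasing $\eta$ gives the theorem.

Elsewhere, "bounded", $O(\cdot)$, and $\lesssim$ allow dependence on $L$ and $\eta$, but not on $C$. A number is *tame* if its magnitude is at most a bounded power of $2^dR$. A linear map is tame if its operator norm is tame. Note that $K$ is a bounded power of $R$ at most.

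Until the last part of Appendix C.6, $\mu$ is a fixed distribution on $X$ whose atoms have mass at most $3/(KR)$. For a map $F$ from $X$ to a Hilbert space, let $\Gamma(F)$ be the operator on $L^2(\mu)$ with kernel $\langle F(x),F(x')\rangle$, and let
$$\|F\|_*=\|\Gamma(F)\|^{1/2}=\sup_{|a|\le1}\|\langle a,F\rangle\|_{L^2(\mu)}.$$
Write $\gamma$ for a standard Gaussian measure. We use three known facts.

**Transport** (Talagrand, 1996). One can couple $w\sim\nu$ and $g\sim\gamma$ so that $\mathbb E|w-g|^2\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, $\mathbb E|\Pi w|^2\le2\operatorname{rank}\Pi+4\,\mathrm{KL}(\nu\|\gamma)$ for every orthogonal projection $\Pi$.

**Matrix Chernoff.** Let $Y_i$ be finitely many adapted matrices of dimension at most $2^d$, with $0\preceq Y_i\preceq\xi I$. Put $S=\sum Y_i$ and $\bar S=\sum\mathbb E[Y_i\mid\text{past}]$. With probability at least $1-2/R$,
$$S\preceq2\bar S+R\xi I\qquad\text{and}\qquad\bar S\preceq2S+R\xi I.$$
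This is Markov's inequality for the supermartingales $\operatorname{tr}\exp\big((\pm S-(e^{\pm1}-1)\bar S)/\xi\big)$ of Tropp (2011, Sec. 2).

**Factorization** (Douglas, 1966). If $\Gamma(F)\preceq2\Gamma(G)+\epsilon I$, then $\|F-BG\|_*^2\le\epsilon$ for some linear $B$ with $\|B\|\le\sqrt2$.

The last two facts give a **sampling principle**. Let $F=(F_\omega)_\omega$ take values in the vector-valued $L^2$ space of a probability measure, with $\|F_\omega\|_*^2\le\xi$ for all $\omega$. Draw $\omega_1,\dots,\omega_n$ independently. With probability at least $1-2/R$, some $B$ with $\|B\|\le\sqrt2$ satisfies
$$\|F-B(F_{\omega_i})_{i\le n}\|_*^2\le R\xi/n.\tag{1}$$
In this appendix, $n$ always counts such auxiliary draws.

### C.2 A typical draw from the posterior

Let $\Pi^l_b$ project onto the top $b$ eigenvectors of $\mu(h^lh^{l\top})$, chosen to be nested in $b$. The trace of this matrix is at most $2$, so
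$$\|(I-\Pi_b^l)h^l\|_*^2\le2/b.\tag{2}$$
Let $X_0$ be the set of inputs at which $|(I-\Pi^l_K)h^l|\ge\tau$ for all $1\le l<L$.

**Lemma C.1.** *With probability $1-O(1/R)$ over $\theta\sim\rho$, the hidden weights have the following properties.*

*(a) $\mu(X_0)\ge0.99$ and $\|W^1\|_F^2\le RN$.*

*(b) For each hidden layer $l$ there is a law $\nu_l$ with $\mathrm{KL}(\nu_l\|\gamma)\le1$ such that, for $\phi\in\{\sigma,\sigma^2\}$,*
$$\Gamma\big(\phi(z^l)/\sqrt N\big)\preceq2\,\Gamma(F)+(R/N)I,\qquad F(x)=\big(w\mapsto\phi(w\cdot h^{l-1}(x))\big)\in L^2(\nu_l).$$

*Proof.* (b) Reveal the rows one at a time, layer by layer. Let $\nu_{l,i}$ be the conditional law of row $i$ of $W^l$, and let $\nu_l=N^{-1}\sum_i\nu_{l,i}$. By the chain rule, $\mathbb E\sum_{l,i}\mathrm{KL}(\nu_{l,i}\|\gamma)\le k$. Convexity and Markov's inequality give the KL bounds, except with probability $k/N$. For the operator inequality, apply matrix Chernoff to $Y_i=\Gamma(\phi(z^l_i))\preceq I$.

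(a) Couple $\theta$ with $G\sim\pi$ by transport. With probability $1-O(1/R)$, we have $|\theta-G|^2\le Rk$ and $\|G^l\|\le3\sqrt N$ for all hidden $l$. This gives the bound on $W^1$. By induction over layers, it also gives
$$|h^l_\theta(x)-h^l_G(x)|\lesssim\sqrt{Rk/N},$$
which is below $\tau$. Put $\zeta=1/(100L)$. It now suffices to show that, except with probability $O(1/R)$, no $K$-dimensional subspace lies within $2\tau$ of $h_G^l(x)$ on a set of mass above $\zeta$.

Suppose such a subspace exists, and draw $n=\lceil8K/\zeta\rceil$ points from $\mu$. Any $2K$ atoms have total mass below $\zeta/2$. So, with probability at least $1/2$, the sample contains $2K$ distinct points whose features are within $2\tau$ of the subspace. The $K$ smallest eigenvalues of their Gram matrix sum to at most $8K\tau^2$. By interlacing, the Gram matrix of all distinct sample points has an eigenvalue at most $8\tau^2<R^{-5}$.

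It remains to show that, for any fixed set of at most $n$ distinct points, these Gram matrices are $\succeq R^{-5}I$ with probability $1-O(1/R)$.

In the first layer, the expected Gram matrix dominates $\sum_ja_j^2V^{\circ j}$. Here $a_j$ are the normalized Hermite coefficients of $\sigma(\sqrt2\,\cdot)$, and $V^{\circ j}$ is the entrywise power of the correlation matrix of $h^0$. The off-diagonal entries of $V$ lie in $[0,1-1/d]$. Hence $V^{\circ j}\succeq I/2$ for $j\ge d\log(2n)$, by Gershgorin's theorem.

Let $\mathrm{He}_j$ be the normalized Hermite polynomials, $\varphi$ the Gaussian density, and $t_0=1/\sqrt2$. Integrating by parts twice gives
$$a_{j+2}=\frac{\sqrt2\,b_j}{\sqrt{(j+1)(j+2)}},\qquad b_j=\varphi(0)\mathrm{He}_j(0)-\varphi(t_0)\mathrm{He}_j(t_0).$$
The three-term recurrence gives
$$t_0b_j-\sqrt{j+1}\,b_{j+1}-\sqrt j\,b_{j-1}=t_0\varphi(0)\mathrm{He}_j(0).$$
For even $j$, the right side has magnitude of order $j^{-1/4}$. So one of $a_{j+1}^2,a_{j+2}^2,a_{j+3}^2$ is $\gtrsim j^{-7/2}$. Taking $d\log(2n)\le j\le R$ shows that the expected Gram matrix is $\succeq R^{-4}I$.

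In each later layer, keep only the linear Hermite term. Since $\mathbb E\sigma'(rg)\ge1/4$ for $r\in[1,\sqrt2]$, the conditional expectation of the Gram matrix has least eigenvalue at least $1/16$ of the previous one. By matrix Chernoff, each Gram matrix dominates half its conditional expectation minus $(Rn/N)I$. Since $Rn/N\le R^{-6}$, the claim follows. ∎

### C.3 A dimension-free gradient formula

For a law $\nu$ on a Euclidean space and $\phi\in\{\sigma,\sigma^2\}$, define $\Phi(v,\varrho)\in L^2(\nu)$ by
$$\Phi(v,\varrho)(w)=\mathbb E_g\,\phi\big(w\cdot v+\sqrt{\varrho-|v|^2}\,g\big),\qquad g\sim\mathcal N(0,1).$$
For $0<t\le1$, let $\Omega_t=\{(v,\varrho):|v|^2+t^2\le\varrho\le3\}$. This set is convex.

**Lemma C.2.** *Suppose $\mathrm{KL}(\nu\|\gamma)=O(1)$. Put $\alpha=t/3$ and $s(v,\varrho)^2=\varrho-(1+\alpha^2)|v|^2-\alpha^2$, which is at least $t^2/2$ on $\Omega_t$. There are a probability space with law $q$, random variables $(w',b)$ on it, and random vectors $m_a$ depending linearly on $a\in L^2(\nu)$, such that $\mathbb E_q|m_a|^2\lesssim\|a\|^2/t^2$ and, on $\Omega_t$,*
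$$\nabla\langle a,\Phi(v,\varrho)\rangle=\mathbb E_q\,\mathbb E_g\big[m_a\mathbf 1\{w'\cdot v+b+s(v,\varrho)g>0\}\big].\tag{3}$$
*The variable $b$ is an independent $\mathcal N(0,\alpha^2)$ variable plus a number in $[-1,0]$. If the dimension and the radius of the support of $\nu$ are tame, then so is $\mathbb E_q|w'|^2$.*

*Proof.* Take $w\sim\nu$ and independent standard Gaussians $G$ (a vector), $G_0$, and $g$. Put
$$w'=w+\alpha G,\qquad Y=\frac{\alpha w-G}{\sqrt{1+\alpha^2}},\qquad Z=w'\cdot v+\alpha G_0+sg.$$
Then $f:=\langle a,\Phi\rangle=\mathbb E[a(w)\phi(Z)]$. Differentiate the definition of $\Phi$, then integrate by parts in $G$ and $G_0$:
$$\partial_vf=\mathbb E\big[a\,(\phi'(Z)w-\phi''(Z)v)\big]=\frac{\sqrt{1+\alpha^2}}{\alpha}\,\mathbb E\big[\phi'(Z)\,\mathbb E[aY\mid w']\big],$$
$$\partial_\varrho f=\tfrac12\mathbb E[a\,\phi''(Z)]=\frac1{2\alpha}\,\mathbb E\big[\phi'(Z)\,G_0\,\mathbb E[a\mid w']\big].$$
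Here $\phi''$ is understood after averaging over $g$.

If $\nu$ were Gaussian, $Y$ would be a standard Gaussian independent of $w'$. The chain rule therefore gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid w')\,\|\,\gamma\big)\le\mathrm{KL}(\nu\|\gamma).$$
Let $\kappa=1+\|\mathbb E[YY^\top\mid w']\|$. Transport, applied with projections of rank one, shows that $\mathbb E\kappa=O(1)$. By Cauchy–Schwarz,
$$|\mathbb E[aY\mid w']|^2+\mathbb E[a\mid w']^2\le\kappa\,\mathbb E[a^2\mid w'].$$
Reweight the law of $w'$ by $\kappa/\mathbb E\kappa$, and divide the coefficient of $\phi'(Z)$ by the same factor. The resulting coefficient has second moment $O(\|a\|^2/\alpha^2)$.

Next, $\phi'(z)=\int\mathbf 1\{z>b'\}\,\Lambda(\mathrm db')$ almost everywhere, for a signed measure $\Lambda$ on $[0,1]$ of total variation at most $4$. Draw $b'$ independently from the normalized $|\Lambda|$, absorb the sign and total mass into the coefficient, and set $b=\alpha G_0-b'$. This gives (3). The last claim follows from $\mathbb E_q|w'|^2\le\mathbb E[(1+|Y|^2)|w'|^2]$. ∎

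Integrating (3) along a segment bounds the change in $\langle a,\Phi\rangle$ by $\mathbb E_q|m_a\cdot(P-P')|$. So, if $P$ and $P'$ map a set $E\subseteq X$ into $\Omega_t$, then
$$\|(\Phi(P)-\Phi(P'))\mathbf 1_E\|_*\lesssim t^{-1}\|(P-P')\mathbf 1_E\|_*.\tag{4}$$

### C.4 Features that are cheap for fully connected networks

A network is *admissible* if it is a fully connected ReLU network of bounded depth, with tame real weights and an affine output layer.

A map $u:X\to\mathbb R^r$ has *cost $S$* if $r\le S$ and the following holds. For every $m$ and every $m\times r$ matrix $M$ with entries in $[-1,1]$, an admissible network computes $Mu$ exactly, and in this network

- every hidden layer has width at most $S$, and
- the widths of any two consecutive hidden layers have product at most $mS$.

By rescaling, the same then holds for tame $M$.

To run networks *in series*, we execute them one after another while carrying $x$ and some stored numbers, each as a difference of two ReLUs. Between two networks we insert a layer holding only the carried values. Carrying $c$ numbers adds $O(d+c)$ to every width.

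**Lemma C.3.** *(a) The concatenation of boundedly many maps of cost $S$ has cost $RS$.*

*(b) Let $u$ have cost $S$, and let $\hat s:X\to\mathbb R^3$ have cost $nS$. Let $z_1,\dots,z_n$ be tame affine functions of $(u,\hat s)$, with $1/|z_i(x)|$ tame for all $i$ and $x$. Then $(\mathbf 1\{z_i>0\}\,u)_{i\le n}$ has cost $RnS$.*

*Proof.* (a) We may assume that $m$ is at most the total dimension, which is $O(S)$. Otherwise, compute the concatenation itself and absorb $M$ into the output layer. Run the networks in series, carrying $m$ partial sums. Widths are $O(S+d)$, and products of consecutive widths are $O(d^2mS)$.

(b) We must compute $\sum_i\mathbf 1\{z_i>0\}M_iu$. Each $M_iu$ is a linear combination of at most $m'=\min\{m,S\}$ functionals $\psi$ of $u$: either its own coordinates or those of $u$. For a small $\epsilon$ with $1/\epsilon$ tame,
$$\mathbf 1\{z_i>0\}\,\psi=\frac{(z_i+\epsilon\psi)_+-(z_i)_+}{\epsilon}\qquad\text{on all of }X.$$
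First compute $\hat s$. Then, carrying it, compute the required $2nm'$ functionals of $u$, and append one ReLU layer of width $2nm'$. Widths are $O(nS+d)$, and products of consecutive widths are $O(d^2mnS)$. ∎

### C.5 Multilevel approximation of the hidden layers

Fix hidden weights satisfying Lemma C.1, and put $H^l=(h^l,|h^l|^2)$.

**Proposition C.4.** *Let $1\le l<L$ and $1\le A\le K/R^{(L+23)l}$. There are a map $u$ of cost $AR^{O(1)}$, a tame linear map $B$, and a set $E\subseteq X_0$ with $\mu(X_0\setminus E)\le R^{l-L}$, such that*
$$\|(H^l-Bu)\mathbf 1_E\|_*^2\le1/A.$$

*Proof.* The map $H^l$ is a bounded linear image of $(1,\sigma(z^l)/\sqrt N,\sigma^2(z^l)/\sqrt N)$. By Lemma C.3(a), it suffices to approximate $\phi(z^l)/\sqrt N$ for each $\phi\in\{\sigma,\sigma^2\}$. We will incur boundedly many errors, each at most $1/(R\sqrt A)$ in the norm $\|\cdot\,\mathbf 1_E\|_*$.

*The first layer.* For $b\in[0,1]$, the function $(\sigma(z)-b)_+=(z-b)_+-(z-1)_+$ takes values in $[0,1]$. It equals $\sigma(z)$ at $b=0$, and its integral over $b$ is $\sigma(z)^2/2$. Apply (1) with $n=\lceil AR^4\rceil$, sampling a uniform neuron and, for $\sigma^2$, a uniform $b$. Because $\|W^1\|_F^2\le RN$, all sampled rows are tame with probability at least $0.9$. One hidden layer of width $2n$ computes the sampled features.

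Now assume the proposition for $l$, and let $A$ be in the range for $l+1$. Write $h=h^l$ and $\Pi_b=\Pi^l_b$. Starting from $E=X_0$, we will discard boundedly many sets, each of mass at most $R^{l-L}$.

*Step 1: remove the small eigendirections.* By Lemma C.1(b) and factorization, it suffices to approximate $\Phi(h,|h|^2)\in L^2(\nu_{l+1})$.

Put $P_\infty=(\Pi_Kh,|h|^2)$. On $X_0$, the point $(\Pi_Kh+t(I-\Pi_K)h,|h|^2)$ lies in $\Omega_{\tau\sqrt{1-t^2}}$ for $0\le t<1$. Applying (3) at each $t$, together with (2), gives
$$\|(\Phi(h,|h|^2)-\Phi(P_\infty))\mathbf 1_{X_0}\|_*\lesssim\frac1{\tau\sqrt K}\int_0^1\frac{\mathrm dt}{\sqrt{1-t^2}}\lesssim\frac{R^3}{\sqrt K}.$$

The function $\Phi(P_\infty)(w)$ depends on $w$ only through $\Pi_Kw$. By transport, the event $|\Pi_Kw|>K$ has mass $O(1/K)$. Since $|\phi|\le1$, deleting it costs $O(K^{-1/2})$. We may therefore replace $\nu_{l+1}$ by the law of $\Pi_Kw$ conditioned on $|\Pi_Kw|\le K$, whose KL divergence is still bounded. From now on we use Lemma C.2 for this law, on $\Omega_{\tau/2}$.

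*Step 2: build a sequence of accuracies.* Let $J$ be the least integer with $R^J\ge AR^9$. It is bounded. For $1\le j\le J$, apply the induction hypothesis with accuracy $R^{j+L+13}$ to obtain $u_j$ and $B_j$, and discard the exceptional set. Apply $\Pi_{R^j}$ to the first component of $B_ju_j$, and call the result $P_j=(v_j,\varrho_j)$. Put $P_0=(0,1)$ and $u_0=1$.

The difference $P_j-(\Pi_{R^j}h,|h|^2)$ lies in a space of dimension $R^j+1$. Its squared length therefore integrates over $E$ to at most $2R^{-L-13}$. After discarding mass $R^{-L}$, its length is at most $\tau^2/10$, and so $P_j\in\Omega_{\tau/2}$ on $E$.

By (2), $\|(P_j-P_\infty)\mathbf 1_E\|_*^2\lesssim R^{-j}$ for $0\le j\le J$. By (4), we may replace $\Phi(P_\infty)$ with
$$\Phi(P_J)=\Phi(P_0)+\sum_{j=1}^J\big(\Phi(P_j)-\Phi(P_{j-1})\big).$$
The first term is constant. Fix $j$ and put $\delta=P_j-P_{j-1}$. Then
$$\|\delta\mathbf 1_E\|_*^2\lesssim R^{1-j}.\tag{5}$$
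Both $P_{j-1}$ and $P_j$ are tame linear functions of $\tilde u=(u_{j-1},u_j)$, which has cost $R^{j+O(1)}$. We approximate the $j$th increment with $n=\lceil AR^{c'-j}\rceil$ samples, where $c'\ge10$ will depend only on $L$.

*Step 3: compute the noise scale.* Let $P(t)=P_{j-1}+t\delta$, with first component $v(t)$. Put
$$s_0=s(P_{j-1}),\qquad s_1=s(P_j),\qquad s_2=\sqrt{1+\alpha^2}\,|v_j-v_{j-1}|.$$
Expanding the square gives
$$s(P(t))^2=(1-t)s_0^2+ts_1^2+t(1-t)s_2^2.\tag{6}$$

For each $v\in\{v_{j-1},v_j,v_j-v_{j-1}\}$, estimate $|v|$ by $\sqrt{\pi/2}\,n^{-1}\sum_{i\le n}|g_i\cdot v|$. Here the $g_i$ are standard Gaussians in the range of $\Pi_K$. The mean squared error on $E$ is $O(1/n)$. We can therefore fix tame $g_i$ for which the error is at most $R^{O(1)}/\sqrt n$ outside mass $R^{-L}$. Each estimate uses $n$ functionals of $\tilde u$ and one layer of width $2n$.

To obtain $s_0,s_1,s_2$ we also need squares, and square roots of numbers above $\tau^2/8$. Piecewise linear interpolation computes each to accuracy $1/\sqrt n$ with one layer of width $nR^{O(1)}$. Running these computations in series gives $\hat s=(\hat s_0,\hat s_1,\hat s_2)$, which we clip to a bounded interval. It has cost $nR^{j+O(1)}$, and $|\hat s_i-s_i|\le R^{O(1)}/\sqrt n$ on $E$.

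*Step 4: sample the gradient.* Let $\omega$ consist of a draw from $q$, a uniform $t\in[0,1]$, and standard Gaussians $\xi_0,\xi_1,\xi_2$, all independent. Define
$$z_\omega=w'\cdot v(t)+b+\sqrt{1-t}\,\hat s_0\xi_0+\sqrt t\,\hat s_1\xi_1+\sqrt{t(1-t)}\,\hat s_2\xi_2.$$
If $\hat s$ were exact, (3) and (6) would give, on $E$,
$$\langle a,\Phi(P_j)-\Phi(P_{j-1})\rangle=\mathbb E_\omega\big[(m_a\cdot\delta)\,\mathbf 1\{z_\omega>0\}\big].\tag{7}$$
The variance in (6) is at least $\tau^2/8$, and $m_a$ does not depend on the $\xi_i$. Using $\hat s$ therefore changes the right side of (7) by at most $R^{O(1)}n^{-1/2}\,\mathbb E_q|m_a\cdot\delta|$. By (5), this is an error of $R^{O(1)}(nR^j)^{-1/2}$ in $\|\cdot\,\mathbf 1_E\|_*$.

Up to this error, the increment is a linear image, of norm $O(1/\tau)$, of $(\mathbf 1\{z_\omega>0\}\delta)_\omega$. Apply (1) to $F_\omega=\mathbf 1\{z_\omega>0\}\,\delta\,\mathbf 1_E$, using (5). With probability at least $1-2/R$, the increment is within $R^{O(1)}(nR^j)^{-1/2}$ of a tame linear function of
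$$\big(\mathbf 1\{z_{\omega_i}>0\}\,\tilde u\big)_{i\le n}.\tag{8}$$
The exponents in these error bounds do not depend on $c'$. Since $nR^j\ge AR^{c'}$, a large $c'$ makes the errors at most $1/(R\sqrt A)$.

With probability at least $0.9$, all sampled coefficients are tame. The independent Gaussian in $b$ gives $\mathbb P(|z_\omega(x)|\le\epsilon)\le\epsilon/\alpha$ for every $x$. By a union bound over $n2^d$ pairs, every $1/|z_{\omega_i}(x)|$ is tame with probability at least $0.9$. Fix a sample for which all three events hold. By Lemma C.3(b), the map (8) has cost $nR^{j+O(1)}=AR^{O(1)}$. Concatenating over $j$ and $\phi$ completes the induction. ∎

### C.6 The output layer and the majority vote

Call $x$ *confident* if some label $y(x)$ has probability at least $0.99$ under $\rho$. If there are no confident inputs, there is nothing to prove. Suppose that $\mu$ is supported on them.

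**A teacher for one distribution.** Write $h=h^{L-1}$, let $a$ be the output row, and let $\Pi=\Pi^{L-1}_{kR^7}$. Apply transport conditionally on the hidden weights and $\Pi a$. This gives a standard Gaussian $g$ on the range of $I-\Pi$, independent of $\Pi a$ given the hidden weights, with $\mathbb E|(I-\Pi)a-g|^2\le2k$. By (2), for $\theta\sim\rho$ and $x\sim\mu$,
$$z^L=a\cdot\Pi h+g\cdot(I-\Pi)h+\mathrm{rem},\qquad\mathbb E\,\mathrm{rem}^2\le4\tau^2/R.$$

On $X_0$, the middle term is conditionally Gaussian with standard deviation at least $\tau$. Suppose $x\in X_0$ and $y\,a\cdot\Pi h\le\tau/2$. Then $y(z^L-\mathrm{rem})\le-\tau/2$ with conditional probability at least $0.15$. In that case the student errs, unless $|\mathrm{rem}|\ge\tau/2$. Hence
$$\mathbb P\big(x\in X_0,\ y\,a\cdot\Pi h\le\tau/2\big)\le\frac{0.01+16/R}{0.15}\le0.07.$$

By transport, $|\Pi a|^2\le kR^8$ except with probability $O(1/R)$. So some $\theta$ satisfies this bound and Lemma C.1, and has
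$$\mu\{x\in X_0:y\,a\cdot\Pi h>\tau/2\}\ge0.8.$$

Apply Proposition C.4 with $l=L-1$ and $A=kR^{15}$. A single tame functional of $u$ approximates $a\cdot\Pi h$ on $E$, with mean squared error at most $kR^8/A=\tau^2/R$. The definition of cost, with $m=1$, gives an admissible network with $kR^{O(1)}$ parameters. It predicts $y$ with margin $\tau/4$ on a set of mass at least $0.8-17/R\ge2/3$.

Round its weights to multiples of $1/Q'$, where the tame integer $Q'$ is large enough to change the output by less than $\tau/8$. Multiply all weights by $Q'$, and the biases of layer $l$ by $(Q')^l$. The result is a teacher with $O(d+\log R)\le R$ bits per parameter and accuracy at least $2/3$.

**Heavy atoms.** Now let $\mu$ be any distribution on confident inputs. At most $KR$ points have mass above $1/(KR)$. One hidden layer of width $KR$ stores their labels, since $(x\cdot x_0-d+1)_+=\mathbf 1\{x=x_0\}$.

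If these points have total mass at least $2/3$, use the table alone. Otherwise, $\mu$ conditioned on their complement has atoms of mass at most $3/(KR)$. Run the teacher for this conditional law in series with the table, and add a large tame multiple of the table's output. In both cases we obtain a teacher of bounded depth and size $kR^{O(1)}$, with accuracy at least $2/3$ under $\mu$.

**All confident inputs at once.** These bounds on depth and size are uniform in $\mu$. By the minimax theorem, some distribution over such teachers is correct at each confident input with probability at least $2/3$. By Hoeffding's inequality and a union bound, the majority of some $O(d)$ of them is correct at all confident inputs. A teacher with integer output $o$ casts the vote $(o)_+-(o-1)_+$.

It remains to combine these teachers in one fully connected network. Round every hidden width up to a power of $R$. This multiplies sizes by at most $R^2$ and leaves boundedly many sequences of widths. Place teachers with the same sequence side by side, at a further factor $O(d^2)$. Run the resulting groups in series, carrying the vote count. The combined teacher has bounded depth and size $kR^{O(1)}$, and it outputs $y(x)$ at every confident input. ∎
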